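# LIPSCHITZ SELECTIONS OF SOLUTIONS TO PARAMETRIC VARIATIONAL INEQUALITIES ON POLYTOPES WITHOUT MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Key words.** Nonmonotone variational inequalities, Lipschitz solution selection, $P_0$-mappings, generic uniqueness, adequate matrices

**AMS subject classifications.** 90C33, 90C31

**Abstract.** Han and Pang proved that a solvable variational inequality with a Lipschitz, strongly monotone-composite mapping has a solution function that is Lipschitz continuous in the right-hand side of its linear constraints. We determine all continuous mappings that admit such a function, when the constraint matrix is fixed, the feasible sets are bounded, and one Lipschitz constant must serve all constant shifts of the mapping. They are the mappings that satisfy a two-point sign condition of $P_0$-type, which also gives the least constant. Neither monotonicity nor differentiability is assumed, and the solution sets may be nonconvex. The condition remains sufficient on unbounded polyhedra, where it extends the Han–Pang theorem to a class of nonmonotone games. Its necessity rests on a result of independent interest: on polytopes, if a generic shift admits a continuous selection, then a generic shift has a unique solution for all right-hand sides simultaneously. For an affine problem on polytopes with an arbitrary matrix, a finite determinantal test decides whether every shift admits a continuous selection.

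## 1. Introduction.

In a hierarchical game, the equilibrium of the followers solves a variational inequality (VI) whose data are set by the leaders. To eliminate the followers, one needs a single-valued equilibrium response that varies continuously with these data. This need led Han and Pang [11] to ask when the solution map of a VI has a continuous selection although solutions are not unique. Their main theorem produces a Lipschitz selection for strongly monotone-composite mappings on polyhedra with a moving right-hand side.

The general tool for such questions is Michael's selection theorem [18], which requires convex values and lower semicontinuity. Monotonicity supplies the convexity, but the VI of a game is often not monotone. It is also natural to ask how far the sufficient condition of [11] is from being necessary. This paper has two aims. The first is to replace that condition by one which, on polytopes, is necessary and sufficient for selections that are Lipschitz uniformly over constant shifts of an arbitrary continuous mapping. The second is to find out how much nonuniqueness a continuous selection can tolerate.

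## 2. A Summary of the Literature.

We first fix the setting. Let $A\in\mathbb R^{m\times n}$ have rows $a_j^\top$, and let $P(b,A)\triangleq\{x\mid Ax\le b\}$. Let $\mathcal C\subseteq\mathbb R^k$ be nonempty, closed and convex, where $k=0$ is allowed. **Throughout, $F:\mathbb R^n\times\mathcal C\to\mathbb R^n$ is continuous.** We write $\mathrm{SOL}(G,K)$ for the set of $x\in K$ with $(y-x)^\top G(x)\ge0$ for all $y\in K$. For a *shift* $q\in\mathbb R^n$, the object of study is

$$S_q(\pi)\triangleq \mathrm{SOL}(q+F(\bullet,c),P(b,A)),\qquad \pi=(b,c)\in\Omega\triangleq \mathrm{dom}\,P(\bullet,A)\times\mathcal C .$$

Unmarked norms are Euclidean, $\mathbb B$ is the closed unit ball, $\mathbf 1$ is a vector of ones, and maxima of vectors are componentwise. The family $\mathcal I(A)$ consists of the index sets $I$, including $\emptyset$, for which the submatrix $A_I$ has linearly independent rows.

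**Definition 2.1.**

- A *selection* of $S_q$ is a function $s$ on all of $\Omega$ with $s(\pi)\in S_q(\pi)$.
- The map $S_q$ is *$L$-Lipschitz* if $S_q(\pi)\subseteq S_q(\pi')+L\|\pi-\pi'\|\mathbb B$ for all $\pi,\pi'\in\Omega$.
- A continuous function is *piecewise affine* if at each point it agrees with a member of one finite family of affine functions.
- The matrix $A$ is of *bounded type* if $P(0,A)=\{0\}$; equivalently, every $P(b,A)$ is bounded. Such a matrix has rank $n$.
- A set is *residual* if its complement is meagre, that is, a countable union of nowhere dense sets. Residual subsets of $\mathbb R^n$ are dense, and countable intersections of them are residual. □

We use three standard facts; see [9] and [12].

- A VI with a continuous mapping on a nonempty polytope has a solution.
- A point $x$ of a polyhedron solves the VI of $G$ if and only if $-G(x)$ is a nonnegative combination of linearly independent outward normals of constraints that are tight at $x$. In particular, $S_q$ has a closed graph.
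- (Hoffman's bound) The distance from a point to the solution set of a consistent linear system is at most a constant times its residual, and the constant depends only on the coefficient matrix.

Lipschitz dependence of optimal sets on $b$ is classical for linear programs [17], where sharp constants are known [15], and for convex quadratic programs [14]. For VIs, most results concern locally unique solutions. They include Yen's theorem for strongly monotone mappings [22] and the determinantal theory of Robinson [20] and of Lu and Robinson [16].

The closest work is [11], which treats nonunique solutions. Its Theorem 6.2 concerns

$$F(x,c)=E^\top[\,g+G(Ex+e)\,],\qquad c=(g,e), \tag{2.1}$$

where $G$ is Lipschitz continuous and strongly monotone and $E$ has full row rank. It gives a Lipschitz selection for each $q\in A^\top\mathbb R^m_-+\mathrm{Range}\,E^\top$. Theorem 5.6 and Corollary 5.7 of [11] give piecewise affine selections when the mapping is affine with a *psd+* matrix $Q$, meaning that $Q$ is positive semidefinite and $v^\top Qv=0$ implies $Qv=0$. Theorem 7.1 of [11] is a pointwise result for monotone problems. Under a Slater condition and regularity assumptions that include a surjective derivative in $c$, it equates continuous selection, lower semicontinuity and uniqueness.

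More recently, Cánovas, Fukushima and Parra [3] computed the Lipschitz modulus for convex quadratic programs under joint perturbations of $(q,b)$, where a finite modulus forces uniqueness. Yang, Yao and Zhang [21] gave sufficient conditions for local Lipschitz continuity of the solution sets of convex regularized problems. Bemporad and Tatarenko [1] obtained continuous solution functions for some nonmonotone games, under an assumption that implies uniqueness. We know of no earlier necessary and sufficient condition for Lipschitz selections that allows both nonmonotone mappings and nonunique solutions.

## 3. Our Contributions.

Let $A$ have rank $n$. For $I\in\mathcal I(A)$ and $d\in\mathbb R^n$, define the polyhedral cone

$$C_I(d)\triangleq\{\,v\mid A_Iv=0,\ \text{and } a_j^\top v \text{ is a nonnegative multiple of } a_j^\top d \text{ for every } j\,\}.$$

The rank assumption gives

$$v^\top A^\top A\,d>0\qquad\text{for all nonzero } v\in C_I(d). \tag{3.1}$$

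**Definition 3.1.** Let $L\ge 0$. The mapping $F$ satisfies the *sign condition* $(A,L)$ if the following holds for all $I\in\mathcal I(A)$, $x,y\in\mathbb R^n$ and $c,c'\in\mathcal C$. Whenever

$$\|x-y\|>L\,\|(A_I(x-y),\,c-c')\|,$$

some nonzero $v\in C_I(x-y)$ satisfies $v^\top(F(x,c)-F(y,c'))\ge0$. □

When $A$ is the identity, the case $I=\emptyset$, $c=c'$ says that $F(\bullet,c)$ is a $P_0$-function in the sense of Moré and Rheinboldt [19]. Cones of sign-compatible directions are familiar from the sensitivity theory of linear and integer programs [4]. Our results are as follows.

• **Selection without monotonicity:** Suppose that the sign condition holds for $A$, or for a matrix of rank $n$ that contains the rows of $A$. Then an $L$-Lipschitz selection passes through every solution, whether or not the polyhedra are bounded (Theorem 4.2). This recovers [11, Theorem 6.2] and extends it to Lipschitz, uniformly P mappings $G$ on product sets (Corollary 4.3).

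• **Generic uniqueness:** Let $A$ be of bounded type. Continuous selections exist for a residual set of shifts if and only if, for a residual set of shifts, the solution is unique at every point of $\Omega$ (Theorem 5.2).

• **The exact condition:** Let $A$ be of bounded type. Every $S_q$ has an $L$-Lipschitz selection if and only if the sign condition $(A,L)$ holds, with the same $L$ (Theorem 6.1). This is the main result.

• **Arbitrary matrices:** For affine $F$ and $A$ of bounded type, a finite test decides whether every $S_q$ has a continuous selection. If it is passed, there are piecewise affine selections, and the least common Lipschitz constant is explicit (Theorem 7.1).

## 4. Lipschitz Selection Without Monotonicity.

### 4.1. The construction.

The first lemma assembles estimates for equality-constrained problems. Patching arguments of this kind go back to Hager [10].

**LEMMA 4.1.** Let $A$ have rank $n$, and let $G:\mathbb R^n\times\mathcal C\to\mathbb R^n$ be continuous. Suppose that for every $I\in\mathcal I(A)$,

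$$G(x,c),\,G(y,c')\in\mathrm{Range}\,A_I^\top\ \Longrightarrow\ \|x-y\|\le L\|(A_I(x-y),c-c')\|. \tag{4.1}$$

For $\tau\in[0,1]$, let $c(\tau)\in\mathcal C$ be affine in $\tau$, and let $K(\tau)$ be a nonempty polytope defined by finitely many upper and lower bounds on the functions $a_j^\top x$. Suppose that each bound on $a_j^\top x$ is affine in $\tau$, with slope at most $h_j$ in modulus. If $\mathrm{SOL}(G(\bullet,c(\tau)),K(\tau))$ is a singleton $\{z(\tau)\}$ for each $\tau$, then

$$\|z(1)-z(0)\|\le\Lambda\triangleq L\|(h,\,c(1)-c(0))\|.$$

*Proof.* Call a choice of $I\in\mathcal I(A)$, together with one bound for each row in $I$, a *pattern*. For a given pattern, consider the pairs $(\tau,z)$ such that $z\in K(\tau)$, the chosen bounds are tight at $z$, and $-G(z,c(\tau))$ lies in the cone of their outward normals. These pairs form a compact set, and each has $z=z(\tau)$. Its projection onto $[0,1]$ is closed, and $z(\bullet)$ is $\Lambda$-Lipschitz on that projection by (4.1).

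The finitely many projections cover $[0,1]$. Put $\tau_0=0$. If $\tau_i<1$, one projection contains a sequence strictly decreasing to $\tau_i$, and hence contains $\tau_i$. Let $\tau_{i+1}$ be its largest element. No projection is used twice, so we reach $1$ in finitely many steps. Summing the estimates proves the lemma. □

We regularize the problem, as is done for $P_0$-complementarity problems in [8]. In view of (3.1), the regularizing matrix is built from the constraints.

**THEOREM 4.2.** Let $A$ be arbitrary, and let $\widehat A$ be a matrix of rank $n$ whose rows include those of $A$. Suppose that $F$ satisfies the sign condition $(\widehat A,L)$. Then for every $q$, every $\bar\pi\in\Omega$ and every $\bar x\in S_q(\bar\pi)$, there is an $L$-Lipschitz selection $s$ of $S_q$ with $s(\bar\pi)=\bar x$. In particular, $S_q$ is either empty everywhere, or nonempty-valued and $L$-Lipschitz. If $F$ is affine and $\mathcal C=\mathbb R^k$, then $s$ can be chosen piecewise affine.

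*Proof.* In this proof, the cones $C_I$ refer to $\widehat A$.

**Step 1 (The regularized problem):** For $\varepsilon>0$, put

$$G_\varepsilon(x,c)\triangleq q+F(x,c)+\varepsilon\widehat A^\top\widehat A(x-\bar x),\qquad K_\varepsilon(b)\triangleq\{x\in P(b,A)\mid\|\widehat A(x-\bar x)\|_\infty\le1/\varepsilon\}.$$

Let $\Omega_\varepsilon$ be the convex set of pairs $(b,c)\in\Omega$ for which the polytope $K_\varepsilon(b)$ is nonempty. By (3.1), the vector $v$ supplied by the sign condition satisfies

$$v^\top(G_\varepsilon(x,c)-G_\varepsilon(y,c'))>0. \tag{4.2}$$

Since $\widehat A_Iv=0$, it follows that for each $I\in\mathcal I(\widehat A)$,

$$G_\varepsilon(x,c)-G_\varepsilon(y,c')\in\mathrm{Range}\,\widehat A_I^\top\ \Longrightarrow\ \|x-y\|\le L\|(\widehat A_I(x-y),c-c')\|. \tag{4.3}$$

Suppose that $x\ne y$ both belong to $\mathrm{SOL}(G_\varepsilon(\bullet,c),K_\varepsilon(b))$. Take $v\in C_\emptyset(x-y)$ satisfying (4.2) with $c'=c$. For small $t>0$, each component of $\widehat A(x-tv)$ and of $\widehat A(y+tv)$ lies between the corresponding components of $\widehat Ax$ and $\widehat Ay$. Thus $x-tv$ and $y+tv$ lie in $K_\varepsilon(b)$, and so

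$$v^\top G_\varepsilon(x,c)\le0\le v^\top G_\varepsilon(y,c).$$

This contradicts (4.2). The regularized problem therefore has a unique solution $x_\varepsilon(\pi)$ for each $\pi\in\Omega_\varepsilon$. Clearly $x_\varepsilon(\bar\pi)=\bar x$. By (4.3) and Lemma 4.1, $x_\varepsilon$ is $L$-Lipschitz on $\Omega_\varepsilon$.

**Step 2 (The limit):** Each $\pi\in\Omega$ lies in $\Omega_\varepsilon$ for all small $\varepsilon$. A diagonal argument gives a sequence $\varepsilon\downarrow0$ along which $x_\varepsilon$ converges pointwise on $\Omega$ to an $L$-Lipschitz function $s$ with $s(\bar\pi)=\bar x$. Each $y\in P(b,A)$ lies in $K_\varepsilon(b)$ for small $\varepsilon$. Passing to the limit in $(y-x_\varepsilon(\pi))^\top G_\varepsilon(x_\varepsilon(\pi),c)\ge0$ gives $s(\pi)\in S_q(\pi)$.

**Step 3 (The affine case):** By (4.3), the conditions $\widehat A_Ix=\beta$ and $G_\varepsilon(x,c)\perp\ker\widehat A_I$ form a nonsingular square linear system in $x$. Its solution is affine and $L$-Lipschitz in $(\beta,c)$. Hence at each point $x_\varepsilon$ agrees with one of finitely many $L$-Lipschitz affine functions of $\pi$, one for each pattern. The number of patterns does not depend on $\varepsilon$. Along a further subsequence, each of these functions either converges or tends to infinity in norm at every point. At each point, $s$ agrees with the limit of one of the convergent ones. □

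### 4.2. A class of composite mappings.

Let $A$ and $E\in\mathbb R^{\ell\times n}$ be block diagonal, with blocks $A^i$ and $E^i$ acting on the $i$th block of $x=(x^1,\dots,x^p)$. In a game, $x^i$ is the strategy of player $i$. A mapping $G=(G^i)_{i=1}^p:\mathbb R^\ell\to\mathbb R^\ell$ is *uniformly P* if, for some $\sigma>0$,

$$\max_i\,(u^i-\tilde u^i)^\top(G^i(u)-G^i(\tilde u))\ge\sigma\|u-\tilde u\|^2\qquad\text{for all } u,\tilde u.$$

For $p=1$ this is strong monotonicity. For $p>1$ it does not imply monotonicity.

**COROLLARY 4.3.** In this setting, let $F$ be given by (2.1) with $\mathcal C=\mathbb R^{2\ell}$, where $G$ is Lipschitz continuous and uniformly P. Then there is a constant $L$ such that, for every $q\in A^\top\mathbb R^m_-+\mathrm{Range}\,E^\top$, the map $S_q$ is nonempty-valued and $L$-Lipschitz, and an $L$-Lipschitz selection passes through each point of its graph.

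*Proof.* Let $\widehat A$ be $A$ with the rows of the identity appended. We verify the sign condition for $\widehat A$. The constants $\kappa_1,\dots,\kappa_4$ below depend only on $A$, $E$, $\sigma$ and the Lipschitz constant of $G$. Put

$$d=x-y,\quad \rho=\|(\widehat A_Id,c-c')\|,\quad u=Ed+e-e',\quad \Delta=G(Ex+e)-G(Ey+e').$$

Then $w\triangleq F(x,c)-F(y,c')=E^\top(g-g'+\Delta)$.

Among the linear conditions defining $C_I(d)$, the vector $d$ can violate only $\widehat A_Iv=0$, and only finitely many coefficient matrices occur. Hoffman's bound therefore gives $v\in C_I(d)$ with $\|v-d\|\le\kappa_1\rho$. Choose $i$ with $(u^i)^\top\Delta^i\ge\sigma\|u\|^2$, and obtain $\tilde v$ from $v$ by setting all other blocks to zero. Each row of $\widehat A$ involves a single block, so $\tilde v\in C_I(d)$. Since $\|E^iv^i-u^i\|\le(\kappa_1\|E\|+1)\rho$, we have

$$\tilde v^\top w\ge\sigma\|u\|^2-\kappa_2\,\rho\,(\|u\|+\rho).$$

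The right-hand side is positive if $\|u\|>\kappa_3\rho$, and then $\tilde v$ is the required vector.

Otherwise $\|Ed\|\le(\kappa_3+1)\rho$, and Hoffman's bound gives $v\in C_I(d)\cap\ker E$ with $\|v-d\|\le\kappa_4\rho$. This vector satisfies $v^\top w=0$, and it is nonzero if $\|d\|>\kappa_4\rho$. The sign condition thus holds with $L=\kappa_4$.

Finally, write $q=-A^\top\mu-E^\top g^0$ with $\mu\ge0$. Then $x=0$ is a solution for $b=0$, $e=0$ and $g=g^0-G(0)$. Theorem 4.2 now applies. □

**Remark.** The case $p=1$ contains [11, Theorem 6.2]. No rank condition on $E$ is needed, and $L$ does not depend on $q$. □

## 5. The Role of Generic Uniqueness.

In this section, $A$ is of bounded type. Then $S_q$ has nonempty compact values and is upper semicontinuous. For any index set $I$, define

$$P_I(b)\triangleq\{x\in P(b,A)\mid A_Ix=b_I\},\qquad S^I_q(b,c)\triangleq\mathrm{SOL}(q+F(\bullet,c),P_I(b)).$$

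Let $\Omega_I$ be the set of $(b,c)\in\Omega$ with $P_I(b)\neq\emptyset$. It is the increasing union of the compact sets

$$\Gamma_{I,r}\triangleq\{(b,c)\in\Omega_I\mid b\le r\mathbf 1,\ \|c\|\le r\},\qquad r=1,2,\dots$$

If $(b,c)\in\Gamma_{I,r}$, $x\in P_I(b)$ and $Ax\le b'\le b$, then $(b',c)\in\Gamma_{I,r}$. A standard exact penalty argument turns the problem on a face into a shifted problem on the whole polytope.

**LEMMA 5.1.** For given $q$, $I$ and $r$, the maps $S^I_q$ and $S_{q-MA_I^\top\mathbf 1}$ agree on $\Gamma_{I,r}$ for all sufficiently large $M$.

*Proof.* Let $(b,c)\in\Gamma_{I,r}$, and put $\psi(y)=\mathbf 1^\top(b_I-A_Iy)$. By Hoffman's bound, each $y\in P(b,A)$ has a companion $\hat y\in P_I(b)$ with $\|y-\hat y\|\le\kappa\psi(y)$, where $\kappa$ depends only on $A$. Let $\mu$ bound $\|q+F\|$ on $P(r\mathbf 1,A)\times(\mathcal C\cap r\mathbb B)$, and let $M>\kappa\mu$. A point $x\in P(b,A)$ solves the shifted problem if and only if

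$$(y-x)^\top(q+F(x,c))+M(\psi(y)-\psi(x))\ge0\qquad\text{for all }y\in P(b,A).$$

If this holds, the choice $y=\hat x$ gives $\psi(x)=0$, and then $x\in S_q^I(b,c)$. Conversely, let $x\in S^I_q(b,c)$. Then $\psi(x)=0$, and the first term is at least $(y-\hat y)^\top(q+F(x,c))\ge-\kappa\mu\psi(y)$. □

Baire category arguments are a classical route to generic single-valuedness of monotone operators; see Kenderov [13]. In the next theorem no monotonicity is available, and uniqueness is obtained for all $\pi$ at once.

**THEOREM 5.2.** Let $A$ be of bounded type. The following three statements are equivalent:

(A) for all $q$ in a residual set, $S_q$ has a continuous selection;

(B) for all $q$ in a residual set, $S_q$ is lower semicontinuous on $\Omega$;

(C) for all $q$ in a residual set, $S_q$ is single-valued on $\Omega$.

When they hold, there is a residual set of $q$ for which every $S_q^I$ is single-valued on $\Omega_I$.

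*Proof.* Upper semicontinuity shows that (C) implies (A) and (B). Assume (A) or (B). In either case, for $q$ in a residual set, $S_q$ contains a map with nonempty compact values that is continuous in the Hausdorff metric.

We prove by induction on $\dim\ker A_I$ that $S^I_q$ is single-valued on $\Omega_I$ for a residual set of $q$. The case $I=\emptyset$ is (C). The claim is trivial if $\ker A_I=\{0\}$. For the inductive step, fix $I$ and $\Gamma=\Gamma_{I,r}$. It suffices to prove single-valuedness on $\Gamma$.

By the induction hypothesis and Lemma 5.1, applied with integer $M$, there is a residual set $\mathcal G$ such that for each $q\in\mathcal G$:

(i) $S_q^J$ is single-valued on $\Omega_J$ whenever $\ker A_J\subsetneq\ker A_I$;

(ii) there is a Hausdorff continuous map $T_q$ on $\Gamma$ with nonempty compact values $T_q(\pi)\subseteq S^I_q(\pi)$.

Fix one such $T_q$ for each $q\in\mathcal G$. We use two properties of a polytope $K=P_I(b)$. First, each nonempty proper face of $K$ equals $P_J(b)$ for some $J\supseteq I$ with $\ker A_J\subsetneq\ker A_I$. Second, let $\Phi(w)$ be the face of $K$ on which $y\mapsto w^\top y$ is minimal. Since $K$ has finitely many vertices, $\Phi(w')\subseteq\Phi(w)$ for all $w'$ near $w$.

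**Step 1 (Solutions that cannot be avoided):** *Let $q\in\mathcal G$, $\pi=(b,c)\in\Gamma$ and $x\in S^I_q(\pi)$. If $\Phi(q+F(x,c))\ne K$, then $T_q(\pi)=\{x\}$.*

Write $\Phi(q+F(x,c))=P_J(b)$ with $J$ as above. This face contains $x$. For $t\in[0,1]$, put $b_t=Ax+t(b-Ax)$. Then $(b_t,c)\in\Gamma$, and

$$P_I(b_t)=x+t(K-x),\qquad P_J(b_t)=x+t(P_J(b)-x).$$

Choose a neighborhood $U$ of $x$ such that $\Phi(q+F(x',c))\subseteq P_J(b)$ for all $x'\in U$. A point $x'\in U\cap S_q^I(b_t,c)$ minimizes $y\mapsto (q+F(x',c))^\top y$ over $P_I(b_t)$, so it lies in $P_J(b_t)$. Both $x'$ and $x$ then belong to $S^J_q(b_t,c)$, and (i) gives $x'=x$.

Consider the set of $t\in[0,1]$ with $T_q(b_t,c)=\{x\}$. It contains $0$, and it is closed by continuity. It is also open, by continuity and the preceding paragraph. Hence it contains $1$.

**Step 2 (Forcing a given solution):** *Let $q\in\mathcal G$ and $\pi=(b,c)\in\Gamma$. Let $x\ne y$ belong to $S_q^I(\pi)$, with $b=\max(Ax,Ay)$. For each $\eta>0$, every open neighborhood $O$ of $q$ contains a nonempty open set $O'$ such that $T_{q'}(\pi)\subseteq x+\eta\mathbb B$ for all $q'\in O'\cap\mathcal G$.*

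Since $P(0,A)=\{0\}$, some $j$ satisfies $b_j=a_j^\top x>a_j^\top y$. Choose $\delta>0$ with $\tilde q\triangleq q-\delta a_j\in O$. The point $x$ minimizes over $K$ the linear functions defined by both $q+F(x,c)$ and $-a_j$. Hence the face $\Phi_0\triangleq\Phi(\tilde q+F(x,c))$ contains $x$ and lies in the hyperplane $a_j^\top z=b_j$. It is proper because it misses $y$. On $\Phi_0$, the VIs with shifts $\tilde q$ and $q$ coincide, so by (i) their only solution is $x$.

For a shift $q'$, let $x'$ be any solution of the VI on $\Phi_0$. By compactness, $x'\to x$ as $q'\to\tilde q$. Thus, for all $q'$ in a small open neighborhood $O'\subseteq O$ of $\tilde q$,

$$\|x'-x\|\le\eta\qquad\text{and}\qquad\Phi(q'+F(x',c))\subseteq\Phi_0 .$$

The point $x'$ minimizes the linear function defined by $q'+F(x',c)$ over $\Phi_0$. By the inclusion, it minimizes this function over $K$ as well, so $x'\in S^I_{q'}(\pi)$. If $q'\in\mathcal G$, Step 1 gives $T_{q'}(\pi)=\{x'\}$.

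**Step 3 (The category argument):** Let $\mathcal N$ be the set of $q\in\mathcal G$ for which $S^I_q$ is not single-valued on $\Gamma$. For each $q\in\mathcal N$, choose $\pi_q=(b_q,c_q)\in\Gamma$ and distinct points $x_q,y_q\in S_q^I(\pi_q)$. Both points remain solutions when $b_q$ is lowered to $\max(Ax_q,Ay_q)$, and we make this replacement.

Choose positive integers $\nu\le\nu'$, depending on $q$, with two properties. First, $\|x_q-y_q\|>4/\nu$. Second, the Hausdorff distance between $T_q(\pi)$ and $T_q(\pi')$ is at most $1/\nu$ whenever $\|\pi-\pi'\|\le1/\nu'$. Sort the elements of $\mathcal N$ by the pair $(\nu,\nu')$. Sort them further by the position of $(x_q,y_q,\pi_q)$ in a grid whose cells have diameter at most $1/\nu'$. This gives countably many classes.

Suppose that $\mathcal N$ is not meagre. Then some class $\mathcal N'$ is dense in a nonempty open set $O$. Put $\eta=1/\nu$ for this class, and index the chosen data of $q^i$ by $i$.

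Choose $q^1\in\mathcal N'\cap O$. Step 2 gives a nonempty open set $O_1\subseteq O$ with $T_q(\pi_1)\subseteq x_1+\eta\mathbb B$ for all $q\in O_1\cap\mathcal G$. Next choose $q^2\in\mathcal N'\cap O_1$. Step 2, with the two solutions interchanged, gives a nonempty open set $O_2\subseteq O_1$ with $T_q(\pi_2)\subseteq y_2+\eta\mathbb B$ for all $q\in O_2\cap\mathcal G$. Finally choose $q\in\mathcal N'\cap O_2$.

The sets $T_q(\pi_1)$ and $T_q(\pi_2)$ are within Hausdorff distance $\eta$, so $\|x_1-y_2\|\le3\eta$. Since $\|y_1-y_2\|\le\eta$, we obtain $\|x_1-y_1\|\le4\eta$, a contradiction. Hence $\mathcal N$ is meagre. □

**Remark.** The three properties are those of [11, Theorem 7.1]. That theorem is pointwise and concerns monotone mappings, whereas Theorem 5.2 is global and generic. It requires no dependence on $c$ at all. It shows that, on polytopes, the nonuniqueness allowed by Theorem 4.2 occurs only for a meagre set of shifts. □

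## 6. Nonlinear VI: The Exact Condition.

We can now prove the converse of Theorem 4.2.

**THEOREM 6.1.** Let $A$ be of bounded type, let $F$ be continuous, and let $L\ge0$. The following five statements are equivalent:

(A) for every $q$, the map $S_q$ has an $L$-Lipschitz selection;

(B) for every $q$, an $L$-Lipschitz selection passes through each point of the graph of $S_q$;

(C) for every $q$, the map $S_q$ is $L$-Lipschitz;

(D) for all $q$ in a residual set, $S_q$ is single-valued and $L$-Lipschitz;

(E) $F$ satisfies the sign condition $(A,L)$.

*Proof.* Theorem 4.2 gives (E) ⇒ (B). Since $S_q$ is nonempty-valued, (B) implies (A) and (C). By Theorem 5.2, each of (A) and (C) implies (D). It remains to prove (D) ⇒ (E).

By (D) and Lemma 5.1, there is a residual set $\mathcal G$ such that every $S^I_q$ with $q\in\mathcal G$ is single-valued and $L$-Lipschitz on $\Omega_I$.

**Step 1 (Equality constraints):** *For $q\in\mathcal G$, the mapping $q+F$ satisfies (4.1).*

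Let $q+F(x,c)$ and $q+F(y,c')$ belong to $\mathrm{Range}\,A_I^\top$. Put $b_I=A_Ix$, $b'_I=A_Iy$, and $b_j=b'_j=\max(a_j^\top x,a_j^\top y)$ for $j\notin I$. Then $x\in S_q^I(b,c)$ and $y\in S^I_q(b',c')$. The Lipschitz property of $S^I_q$ gives the required inequality.

**Step 2 (Adding lower bounds):** *For $q\in\mathcal G$ and $c\in\mathcal C$, the VI of $q+F(\bullet,c)$ has a unique solution on every nonempty set $\{z\mid l\le Az\le u\}$.*

For $0\le i\le m$, let $\mathcal K_i$ be the family of nonempty polytopes $\{z\mid a_j^\top z\in\Delta_j\text{ for all }j\}$ of the following kind. Each $\Delta_j$ is a half-line $(-\infty,u_j]$ or a point, or, if $j\le i$, a compact interval. The members of $\mathcal K_0$ are the nonempty sets $P_I(b)$, on which uniqueness holds.

Assume uniqueness on $\mathcal K_{i-1}$, and let $K^+\in\mathcal K_i$ have $\Delta_i=[l_i,u_i]$ with $l_i<u_i$. Obtain $K$, $K^-$ and $K^0$ by replacing $\Delta_i$ with $(-\infty,u_i]$, $(-\infty,l_i]$ and $\{l_i\}$, respectively. These sets belong to $\mathcal K_{i-1}$ when nonempty. A solution $z$ on $K^+$ or on $K^-$ is a solution on $K$ if $a_i^\top z\ne l_i$, and a solution on $K^0$ otherwise.

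Suppose that $K^+$ carries two solutions. Then one of them, $x$, solves the VI on $K$ and has $a_i^\top x>l_i$. The other, $y$, solves the VI on $K^0$. The solution on $K^-$ differs from $x$, so it cannot solve the VI on $K$. It therefore solves the VI on $K^0$ and equals $y$. Thus $y$ is a solution on both $K^+$ and $K^-$, and hence on their union $K$. This contradicts $y\neq x$. Induction up to $i=m$ proves the claim.

**Step 3 (The sign condition):** Let $I\in\mathcal I(A)$, $d=x-y$ and $w=F(x,c)-F(y,c')$. Suppose that $v^\top w<0$ for all nonzero $v\in C_I(d)$. We must show that $\|d\|\le L\|(A_Id,c-c')\|$.

For $q=-\frac12(F(x,c)+F(y,c'))$, every unit vector $v\in C_I(d)$ satisfies

$$v^\top(q+F(x,c))<0<v^\top(q+F(y,c')). \tag{6.1}$$

These unit vectors form a compact set, and $\mathcal G$ is dense. We may therefore take $q\in\mathcal G$ and retain (6.1).

For $\tau\in[0,1]$, put $c(\tau)=c'+\tau(c-c')$. Let $K(\tau)$ be the set of $z$ such that $A_Iz=A_I(y+\tau d)$ and, for each $j\notin I$, the number $a_j^\top z$ lies between $a_j^\top x$ and $a_j^\top y$. This polytope contains $y+\tau d$. By Step 2, the VI of $q+F(\bullet,c(\tau))$ on $K(\tau)$ has a unique solution $z(\tau)$.

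Both $K(0)-y$ and $x-K(1)$ are contained in $C_I(d)$. Hence (6.1) gives $z(0)=y$ and $z(1)=x$. By Step 1, Lemma 4.1 applies with $h_j=|a_j^\top d|$ for $j\in I$ and $h_j=0$ otherwise. It yields the desired inequality. □

On boxes, the criterion becomes a single inequality.

**COROLLARY 6.2.** Let $F:\mathbb R^n\to\mathbb R^n$ be continuous. For $x,y\in\mathbb R^n$, put

$$J(x,y)\triangleq\{i\mid(x_i-y_i)(F_i(x)-F_i(y))\ge0\}.$$

The map $(l,u)\mapsto\mathrm{SOL}(q+F,[l,u])$, defined for $l\le u$, has an $L$-Lipschitz selection for every $q$ if and only if

$$\|x-y\|\le L\,\|(x-y)_{J(x,y)}\|\qquad\text{for all }x,y. \tag{6.2}$$

*Proof.* The rows of $A$ are the coordinate vectors and their negatives, so each member of $\mathcal I(A)$ corresponds to a set $I$ of coordinates. With $d=x-y$, the vector required in Definition 3.1 exists exactly when some $i\in J(x,y)\setminus I$ has $d_i\ne0$. Thus the sign condition says that $\|d\|\le L\|d_I\|$ for every $I$ that contains all $i\in J(x,y)$ with $d_i\neq0$. This is (6.2). □

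**Remarks.** (a) Let $F(x)=x-H(x)$, where $H$ is nonexpansive in the maximum norm. Then $J(x,y)$ contains every index at which $|x_i-y_i|$ is largest, so (6.2) holds with $L=\sqrt n$. For example, $H(x)=(x_1,-x_1)$ gives the nonmonotone mapping $F(x)=(0,x_1+x_2)$. For $q=0$, its solution set on $[-2,2]\times[-1,1]$ is the broken line $x_2=\max(-1,\min(1,-x_1))$. This set is not convex, so Michael's theorem does not apply.

(b) Boundedness cannot be dropped from Theorems 5.2 and 6.1. Consider $F(x)=x+2\sin x$ on the half-lines $[l,\infty)$, and let $z_q$ be the largest zero of $q+F$. Then $l\mapsto\max(l,z_q)$ is a $1$-Lipschitz selection for every $q$. However, $F$ is not nondecreasing, so the sign condition fails. Moreover, $q+F$ has several zeros for all $q$ in an open interval. □

## 7. The Affine VI with an Arbitrary Matrix.

Let $F(x,c)=Qx+Nc$ and $\mathcal C=\mathbb R^k$, where $Q$ and $N$ are arbitrary. For $I\in\mathcal I(A)$, let the columns of $Z_I$ be an orthonormal basis of $\ker A_I$. Put $\delta_I\triangleq\det(Z_I^\top QZ_I)$, with $\delta_I=1$ if $\ker A_I=\{0\}$. When $\delta_I\ne0$, let $R_I$ be the linear map that sends $(\beta,\gamma)$ to the unique solution $d$ of

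$$A_Id=\beta,\qquad Z_I^\top(Qd+N\gamma)=0. \tag{7.1}$$

**THEOREM 7.1.** Let $A$ be of bounded type. The following three statements are equivalent:

(A) for all $q$ in a residual set, $S_q$ has a continuous selection;

(B) for every $q$, a Lipschitz continuous, piecewise affine selection passes through each point of the graph of $S_q$;

(C) for each $I\in\mathcal I(A)$, either $\delta_I>0$, or some nonzero $v\in\ker A_I$ satisfies $Q^\top v=0$ and $N^\top v=0$.

When they hold, the least admissible constant in Theorem 6.1 is $L^*\triangleq\max\{\|R_I\|\mid I\in\mathcal I(A),\ \delta_I>0\}$.

*Proof.* Clearly (B) implies (A).

(A) ⇒ (C). By Theorem 5.2, for $q$ in a residual set, every $S^I_q$ is single-valued. Fix such a $q$, and suppose that $q+F(x,c)\in\mathrm{Range}\,A_I^\top$ for some $(x,c)$. Then $\delta_I\ne0$. Indeed, otherwise some nonzero $v\in\ker A_I$ has $Z_I^\top Qv=0$, and both $x$ and $x+v$ belong to $S_q^I(\max(Ax,A(x+v)),c)$. It follows that $q+F$ satisfies (4.1) with the constant $\max\{\|R_I\|\mid\delta_I\ne0\}$. By Lemma 4.1, statement (D) of Theorem 6.1 holds. Hence so does the sign condition.

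Let $L$ be any constant for which the sign condition holds, and let $I\in\mathcal I(A)$. As in (4.3), for every $\varepsilon>0$,

$$Z_I^\top[(Q+\varepsilon A^\top A)d+N\gamma]=0\ \Longrightarrow\ \|d\|\le L\|(A_Id,\gamma)\|. \tag{7.2}$$

In particular, $Z_I^\top(Q+\varepsilon A^\top A)Z_I$ is nonsingular for all $\varepsilon>0$. Its determinant is positive for large $\varepsilon$, so $\delta_I\ge0$.

Now solve the equation in (7.2) together with $A_Id=\beta$, and let $\varepsilon\downarrow0$. This shows that (7.1) has a solution of norm at most $L\|(\beta,\gamma)\|$ for every $(\beta,\gamma)$. If $\delta_I>0$, we conclude that $\|R_I\|\le L$. Thus $L^*\le L$.

If $\delta_I=0$, choose a nonzero $v\in\ker A_I$ with $Z_I^\top Q^\top v=0$, and write $Q^\top v=A_I^\top\mu$. A solution $d$ of (7.1) satisfies

$$0=v^\top(Qd+N\gamma)=\mu^\top\beta+v^\top N\gamma .$$

Since $(\beta,\gamma)$ is arbitrary, $\mu=0$ and $N^\top v=0$. This proves (C).

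(C) ⇒ (B). By Theorem 4.2, it suffices to verify the sign condition $(A,L^*)$. Let $w=Qd+N\gamma$, and suppose that $v^\top w<0$ for all nonzero $v\in C_I(d)$. We must show that $\|d\|\le L^*\|(A_Id,\gamma)\|$.

Enlarge $I$ within $\mathcal I(A)$ by rows with $a_j^\top d=0$, until all such rows lie in the row space of $A_I$. This changes neither $C_I(d)$ nor $\|A_Id\|$. Now

$$C_I(d)=\{v\mid A_Iv=0,\ (a_j^\top d)(a_j^\top v)\ge0\text{ for }j\notin I\}.$$

For small $\eta>0$, the vector $-w-\eta A^\top Ad$ has a nonnegative inner product with every element of this cone. Farkas' lemma gives scalars $t_j\ge\eta$ and a vector $\mu$ with

$$\Big(Q+\sum_{j\notin I}t_ja_ja_j^\top\Big)d+N\gamma+A_I^\top\mu=0. \tag{7.3}$$

We show that $d$ is a convex combination of solutions of systems of the form (7.1). The determinant expansion used for this purpose is adapted from the theory of weighted least squares [2, 7]. For any index set $J\supseteq I$, with the rows in $I$ listed first, put

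$$B_J=\begin{bmatrix}Q&A_J^\top\\-A_J&0\end{bmatrix},\qquad r_J=\begin{pmatrix}-N\gamma\\-\beta_J\end{pmatrix},\qquad t^J=\prod_{j\in J\setminus I}t_j,$$

where $\beta_J$ is $A_Id$ padded with zeros. Let $B$ be $B_I$ with $Q$ replaced by the matrix in parentheses in (7.3). Then $B(d,\mu)=r_I$. For a square matrix $X$ with adjugate $\mathrm{adj}\,X$, we have

$$\det(X+t\,aa^\top)=\det X+t\det\begin{bmatrix}X&a\\-a^\top&0\end{bmatrix},\qquad \det\begin{bmatrix}X&r\\-p^\top&0\end{bmatrix}=p^\top(\mathrm{adj}\,X)\,r .$$

Apply the first identity once for each $j\notin I$. Do this for $B$, and also for $B$ bordered as in the second identity, with $r=r_I$ and with $p$ one of the first $n$ coordinate vectors. Writing $[\,\cdot\,]_x$ for the first $n$ components, we obtain

$$\det B=\sum_{J\supseteq I}t^J\det B_J,\qquad (\det B)\,d=\sum_{J\supseteq I}t^J\,[(\mathrm{adj}\,B_J)\,r_J]_x. \tag{7.4}$$

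For $J\in\mathcal I(A)$, block elimination gives $\det B_J=\det(A_JA_J^\top)\,\delta_J$. There are three cases.

- *$J\in\mathcal I(A)$ and $\delta_J>0$.* Then $\det B_J>0$ and $[(\mathrm{adj}\,B_J)r_J]_x=(\det B_J)R_J(\beta_J,\gamma)$.
- *$J\in\mathcal I(A)$ and $\delta_J\le0$.* By (C), $B_J$ has a nonzero left null vector $(v,0)$ that is orthogonal to $r_J$. Either $\mathrm{adj}\,B_J=0$, or its rows are multiples of this vector. Hence $\det B_J=0$ and $(\mathrm{adj}\,B_J)r_J=0$.
- *$J\notin\mathcal I(A)$.* Then $B_J$ has a nonzero null vector whose first $n$ components vanish. Either $\mathrm{adj}\,B_J=0$, or its columns are multiples of this vector. Again $J$ contributes nothing to either sum.

The first case occurs, because $I$ extends to a member of $\mathcal I(A)$ with $n$ elements. So $\det B>0$, and (7.4) expresses $d$ as a convex combination of vectors $R_J(\beta_J,\gamma)$. Each of these has norm at most $L^*\|(A_Id,\gamma)\|$, as required. □

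**Remarks.** (a) The condition that $\delta_I>0$ for all $I$ is the coherent orientation of [20, 16], which leads to unique solutions. The second alternative in (C) describes exactly the degeneracy that is compatible with continuous selections for all shifts.

(b) For boxes and $N=0$, condition (C) says that the principal minors of $Q$ are nonnegative, and that the rows of $Q$ corresponding to a vanishing principal minor are linearly dependent. This is Ingleton's *row adequacy* [6]; see also [5, Section 3.4].

(c) With $N=0$, condition (C) holds for every $A$ of bounded type if and only if $Q$ is psd+. For necessity, note that every line through the origin is $\ker A_I$ for some such $A$. Hence each $v$ satisfies $v^\top Qv>0$ or $Q^\top v=0$. So $Q$ is positive semidefinite, and $v^\top Qv=0$ gives $Qv=-Q^\top v=0$.

Conversely, let $Q$ be psd+. Then $\delta_I\ge0$. If $\delta_I=0$, some nonzero $v\in\ker A_I$ has $v^\top Qv=0$, whence $Q^\top v=-Qv=0$. Thus (C) holds, even with $N=Q$. The matrix class of [11, Theorem 5.6] is therefore the largest that works for all constraint matrices and shifts, while Theorem 7.1 gives the exact class for each individual matrix of bounded type. □

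## 8. Conclusion.

For a continuous mapping and a constraint matrix of bounded type, the sign condition is equivalent to the existence of selections with a Lipschitz constant common to all shifts. It is also equivalent to Lipschitz continuity of all the solution maps with that constant. For affine mappings, continuous selections for all shifts already imply this uniform property, and a finite test decides it.

On unbounded polyhedra the sign condition is sufficient but not necessary. We have not characterized the existence of a selection for one prescribed shift. For nonlinear mappings, our characterization of merely continuous selections is generic in the shift. These questions, and the case of a varying constraint matrix, are left open here.
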